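\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=0pt,parsep=2pt,topsep=2pt}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathcal{I}}
\def\F{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\cS{\mathcal{S}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\ind{\mathbf{1}}
\def\tmin{\tau_{\min}}
\def\tmax{\tau_{\max}}
\def\Dmin{\Delta_{\min}}
\def\Dmax{\Delta_{\max}}

\begin{document}

\title{Average-Reward Reinforcement Learning without Partial Asynchrony: Stability and Convergence of Differential Sarsa}
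\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-1.2cm}

\noindent{\bf Abstract:}
The convergence theory of average-reward Q-learning assumes partial asynchrony: every state--action pair is updated a positive fraction of the time, and stepsizes are balanced by visit counts. An agent whose exploration vanishes generally cannot meet these conditions. We show that they are unnecessary when the agent acts on its own estimates. Differential Sarsa, with a single stepsize sequence and any reward-rate gain, is stable and converges almost surely under every behavior that is greedy in the limit and gives each pair an infinite total stepsize. The agent then earns the optimal reward rate while it learns. This holds in every weakly communicating semi-Markov decision process whose optimal policies are unichain, a condition satisfied for almost all rewards. In unichain models, the same conclusions hold for Differential Q-learning. Under $\varepsilon$-greedy behavior with constant or slowly vanishing $\varepsilon$, Differential Sarsa converges in every weakly communicating model. For arbitrary behaviors that are greedy in the limit, we show that some restriction on the model is necessary.

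\medskip
\noindent{\bf Keywords:}
asynchronous stochastic approximation, stability and convergence, average-reward reinforcement learning, Sarsa, vanishing exploration, semi-Markov decision processes

\section{Introduction}

Two theorems underlie tabular reinforcement learning (RL) with discounting. Q-learning converges whenever each state--action pair receives stepsizes with infinite sum and finite sum of squares \cite{WaD92,Tsi94}. Sarsa \cite{RuN94} converges to the same limit if the behavior is, in addition, greedy in the limit \cite{SJLS00}. Such behaviors are called GLIE (greedy in the limit with infinite exploration). Both theorems are \emph{fully asynchronous}, in that they say nothing about how often one pair is updated relative to another. This freedom lets an agent phase out exploration and eventually act optimally.

This paper proves a counterpart of the second theorem for the average-reward criterion, in finite Markov and semi-Markov decision processes (MDPs and SMDPs). The algorithm is the tabular form of Differential Sarsa, the average-reward control method in Sutton and Barto's textbook \cite[Sec.~10.3]{SuB18}. From the pair $i_n=(S_n,A_n)$, the agent observes a reward $R_{n+1}$, a holding time $\tau_{n+1}$, and a state $S_{n+1}$. It selects $A_{n+1}$ and sets
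\begin{equation}\label{eq-alg}
Q_{n+1}(i_n)=Q_n(i_n)+\alpha_n\delta_n,\qquad \rho_{n+1}=\rho_n+\eta\,\alpha_n\delta_n,
\end{equation}
leaving the other entries of $Q_n$ unchanged, where
\begin{equation}\label{eq-td}
\delta_n:=R_{n+1}-\rho_n\tau_{n+1}+Q_n(i_{n+1})-Q_n(i_n)+e_{n+1}.
\end{equation}
Here $\rho_n$ estimates the reward rate and $\eta>0$ is a fixed gain. Differential Sarsa is the case $e_{n+1}=0$. Other choices of $e_{n+1}$ give Expected Sarsa and Differential Q-learning \cite{WNS21}.

\subsection{Asynchrony: Prior Work and Our Result}

Average-reward learning algorithms feed a reward-rate estimate back into every update, which destroys the contraction property used in the discounted case. Abounadi, Bertsekas, and Borkar \cite{ABB01} therefore analyzed their relative value iteration (RVI) Q-learning algorithm under Borkar's \emph{partial asynchrony} conditions \cite{Bor98}. These require that each pair be updated with positive frequency and that stepsizes, indexed by visit counts, accumulate at the same rate for all pairs. The algorithm then follows the ordinary differential equation (ODE) of its synchronous version. Yu, Wan, and Sutton \cite{YWS24} completed this theory by proving the Borkar--Meyn stability theorem \cite{BoM00} in the asynchronous setting under general noise. Their results support the analysis of RVI and Differential Q-learning in weakly communicating models \cite{WNS21,WYS24,YWS25} and, recently, of algorithms for multichain models \cite{YuH26}. They describe partial asynchrony as crucial for these applications, in contrast with the discounted case \cite[Rem.~2.3]{YWS24}. Recent finite-time analyses \cite{ChN25,CCSW26} likewise use count-based stepsizes and a fixed exploratory behavior.

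Partial asynchrony has a cost. If some action is strictly suboptimal, an agent that takes it with positive frequency never earns the optimal reward rate. Yet the conditions cannot simply be dropped. With a common stepsize sequence, Antrobius and Zhang \cite{AnZ26} showed that the ODE of off-policy Differential TD learning can be unstable, even for policy evaluation. For on-policy evaluation of a \emph{fixed} ergodic policy, a common stepsize sequence is known to suffice \cite{TsV99,BWZ26}. That setting is linear, and its update frequencies are positive constants.

Our main result (Thm.~\ref{thm-1}) treats on-policy \emph{control}. Differential Sarsa is stable and convergent for every $\eta>0$ and every GLIE behavior. Update frequencies may vanish, oscillate, and depend on the whole history. The model need only be weakly communicating, with no two disjoint optimal recurrent classes. In unichain models the result extends to noise that grows linearly with the iterates, as in \cite{YWS24}, and thus to Differential Q-learning (Thm.~\ref{thm-2}). To our knowledge, these are the first convergence theorems for these algorithms under fully asynchronous conditions. Other algorithms, designed around confidence sets or discounted approximations with bonuses, are known to attain the optimal reward rate \cite{JOA10,WJL20}. Our results show that the unmodified recursion \eqref{eq-alg} does so too.

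There is no single limiting ODE in this setting, because different entries can evolve on unrelated time scales. The proof rests instead on two exact properties of \eqref{eq-alg}. The quantity $\rho_n-\eta\sum_iQ_n(i)$ is constant, as observed in \cite{WNS21}. Also, the entry that supplies a target is the next one to be updated; a stationary form of this balance is used in \cite{BWZ26}. From these we build a Lyapunov function that approximately counts the entries whose error exceeds a threshold. If the smallest error kept falling, the count could be increased by a fixed amount at each halving of the threshold, which is impossible in a finite table. Sums of sorted coordinates were used by Hendrickx and Tsitsiklis \cite{HeT13} for balanced consensus systems. Our function must in addition withstand noise, maximization, and the feedback through $\rho_n$.

\subsection{Multiple Solutions: Prior Work and Our Result}

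In a general weakly communicating model, the optimality equation can have a continuum of solutions, even modulo constants \cite{ScF78}. For RVI Q-learning, convergence to one path-dependent solution was proved in \cite{YWS24,YWS25} by shadowing, for sufficiently small stepsizes of order $1/n$ or $1/(n\ln n)$. We show that Differential Sarsa with slowly vanishing $\varepsilon$-greedy exploration converges in every such model, to a solution that is deterministic up to an additive constant (Thm.~\ref{thm-3}). Conversely, whenever there are multiple solutions, some GLIE behavior prevents convergence (Prop.~\ref{prp-nec}).

\subsection{Summary of Contributions and Paper Organization}

The contributions are the following.
\begin{itemize}
\item[(i)] We prove stability, convergence, and optimality of the earned reward rate for Differential Sarsa under arbitrary GLIE behavior (Thm.~\ref{thm-1}), and for Differential Q-learning and Expected Sarsa in unichain models (Thm.~\ref{thm-2}).
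\item[(ii)] For $\varepsilon$-greedy behavior, we prove convergence in all weakly communicating models (Thms.~\ref{thm-1} and~\ref{thm-3}), and we show that this cannot be extended to all GLIE behaviors (Prop.~\ref{prp-nec}).
\end{itemize}
Section~\ref{sec-2} states the assumptions and results. Section~\ref{sec-3} proves Thms.~\ref{thm-1} and~\ref{thm-2}, Sec.~\ref{sec-4} treats general communicating models, and Sec.~\ref{sec-5} lists some remaining questions.

\smallskip
\noindent{\bf Notation:} We write $\|\cdot\|$ for the maximum norm, $a\wedge b:=\min\{a,b\}$, and $a^\pm:=\max\{\pm a,0\}$. For a vector $z$, $\min z$ is its smallest entry and $\min_Cz$ is its smallest entry on a set $C$. Scalars are added to vectors entrywise. Indicators are written $\ind\{\cdot\}$ or $\ind_B(\cdot)$, and `a.s.'\ means almost surely. Constants implicit in $O(\cdot)$ and $o(\cdot)$ may depend on the sample path.

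\section{On-Policy Average-Reward Learning: Stability and Convergence}\label{sec-2}

\subsection{Algorithmic Framework}

Consider an SMDP with finite state and action spaces $\cS$ and $\cA$. Let $\I:=\cS\times\cA$ and $d:=|\I|$. Each pair $i$ determines the joint law of the next state, a holding time $\tau\geq0$, and a reward $R$. We assume that $\tau$ and $R$ have finite second moments, with means $\bar\tau(i)>0$ and $\bar r(i)$. Write $p(s\mid i)$ for the transition probabilities, and $\tmin$, $\tmax$ for the extreme values of $\bar\tau$. An MDP has $\tau\equiv1$.

\emph{We assume throughout that the SMDP is communicating}: each state can be reached from every other under some policy. In a weakly communicating SMDP, every trajectory enters the closed communicating class in finite time a.s., and our results apply from then on to the entries of that class.

The initial values $Q_0,\rho_0$ are deterministic. Let $\{\F_n\}$ be a filtration such that $\F_n$ contains the history up to and including $(i_n,Q_n,\rho_n)$, and let $\E_n:=\E[\,\cdot\mid\F_n]$. Given $\F_n$, the triple $(S_{n+1},\tau_{n+1},R_{n+1})$ has the law associated with $i_n$.

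\begin{assumption}[Stepsizes]\label{cond-ss}
The sequence $\alpha_n\in(0,1]$ is deterministic and nonincreasing, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\end{assumption}

To treat vanishing and persistent exploration together, fix weights $\mu(s,a)\geq0$ with $\mu(s):=\sum_a\mu(s,a)<1$. Given $\F_n$ and the observed transition, action $a$ is \emph{forced} with probability $\mu(S_{n+1},a)$. Otherwise the choice of $A_{n+1}$ is \emph{free} and may depend on the past in any way.

\begin{assumption}[Behavior]\label{cond-beh} \hfill
\begin{itemize}
\item[\rm(i)] There are $\F_n$-measurable tolerances $\lambda_n\in[0,1]$, with $\lambda_n\to0$ a.s., such that the events
$$D_{n+1}:=\big\{A_{n+1}\text{ is free and }Q_n(i_{n+1})<\textstyle\max_aQ_n(S_{n+1},a)-\lambda_n\big\}$$
satisfy $\Pr(D_{n+1}\mid\F_n)\to0$ a.s.
\item[\rm(ii)] For every $i\in\I$, $\sum_n\alpha_n\ind\{i_n=i\}=\infty$ a.s.
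\end{itemize}
\end{assumption}

We call a behavior \emph{GLIE} if it satisfies Assum.~\ref{cond-beh} with $\mu=0$. This is the main case.

\begin{assumption}[Additional noise]\label{cond-ns}
For some constant $K_e$, $\E_n[e_{n+1}^2]\leq K_e(1+\|Q_n\|^2)$ for all $n$. Moreover, $\E_n[e_{n+1}]/(1+\|Q_n\|)\to0$ a.s.
\end{assumption}

The optimality equation of the SMDP with forced actions is
\begin{equation}\label{eq-aoe}
Q(i)=\bar r(i)-\rho\,\bar\tau(i)+\sum_sp(s\mid i)\Big[\sum_a\mu(s,a)Q(s,a)+(1-\mu(s))\max_aQ(s,a)\Big],\quad i\in\I.
\end{equation}
This SMDP is again communicating. Hence \eqref{eq-aoe} has a solution, and in every solution $\rho$ equals the best reward rate $\rho^\mu$ attainable with forcing \cite{ScF78}. For $\mu=0$ this is the optimal rate $\rho^*$ of the original SMDP. Adding a constant to $Q$ preserves \eqref{eq-aoe}. We call a solution \emph{normalized} if
\begin{equation}\label{eq-norm}
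\textstyle\rho^\mu-\eta\sum_iQ(i)=\rho_0-\eta\sum_iQ_0(i).
\end{equation}

A policy $\pi:\cS\to\cA$ induces a Markov chain on $\I$ with transition matrix
$$P_\pi\big(i,(s,a)\big):=p(s\mid i)\big[\mu(s,a)+(1-\mu(s))\ind\{a=\pi(s)\}\big].$$
An \emph{optimal class} is a recurrent class of some $P_\pi$ on which the reward rate is $\rho^\mu$. Fix any solution $Q$ of \eqref{eq-aoe}. Averaging \eqref{eq-aoe} over the stationary distribution of a class shows that the optimal classes are exactly the recurrent classes of the policies that are greedy for $Q$.

\begin{assumption}[Model]\label{cond-mod}
Any two optimal classes have a state in common.
\end{assumption}

\begin{remark}\label{rmk-mod}
For $\mu=0$, Assum.~\ref{cond-mod} says that every optimal policy $\pi:\cS\to\cA$ is unichain. Other policies may have many recurrent classes, and optimal actions may be tied. The assumption holds in each of the following cases.
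\begin{itemize}
\item[(a)] The SMDP is unichain. Two classes with no common state would give a policy with two disjoint closed sets.
\item[(b)] All $\mu(s,a)$ are positive. Then $\I$ is the only recurrent class.
\item[(c)] The vector $\bar r$ lies outside a certain finite union of hyperplanes. The reward rates of two disjoint classes are distinct linear functions of $\bar r$. \qed
\end{itemize}
\end{remark}

\subsection{Results}

The gain $\eta>0$ is arbitrary in all of the following statements.

\begin{theorem}\label{thm-1}
Consider Differential Sarsa under Assums.~\ref{cond-ss}, \ref{cond-beh}, and~\ref{cond-mod}. Then \eqref{eq-aoe} has a unique normalized solution $Q^\mu$, and almost surely:
\begin{itemize}
\item[\rm(i)] $Q_n\to Q^\mu$ and $\rho_n\to\rho^\mu$;
\item[\rm(ii)] $\sum_{k=1}^nR_k\big/\sum_{k=1}^n\tau_k\to\rho^\mu$.
\end{itemize}
In particular, under every GLIE behavior the agent earns the optimal reward rate $\rho^*$.
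\end{theorem}

\begin{theorem}\label{thm-2}
Consider algorithm \eqref{eq-alg}--\eqref{eq-td} under Assums.~\ref{cond-ss}--\ref{cond-mod}. Conclusions {\rm(i)} and {\rm(ii)} of Thm.~\ref{thm-1} hold a.s.\ on the event $\{\sup_n\|Q_n\|<\infty\}$. If the SMDP is unichain, this event has probability one.
\end{theorem}

The next two results do not use Assum.~\ref{cond-mod}. A behavior is \emph{$\varepsilon_n$-greedy} if $A_{n+1}$ is drawn uniformly with probability $\varepsilon_n$ and is otherwise greedy for $Q_n$, with arbitrary tie-breaking. Write $(Q^\varepsilon,\rho^\varepsilon)$ for $(Q^\mu,\rho^\mu)$ when $\mu\equiv\varepsilon/|\cA|$.

\begin{theorem}\label{thm-3}
Consider Differential Sarsa with $\alpha_n=\alpha_0(n+1)^{-\nu}$, where $\alpha_0\in(0,1]$ and $\nu\in(\frac12,1)$. Let the behavior be $\varepsilon_n$-greedy, where $\varepsilon_n\in(0,\frac12]$ is deterministic, $\varepsilon_n\downarrow0$, and $\ln(1/\varepsilon_n)=o(\ln n)$. Then $Q^*:=\lim_{\varepsilon\downarrow0}Q^\varepsilon$ exists and solves \eqref{eq-aoe} with $\mu=0$. Almost surely, $Q_n\to Q^*$, $\rho_n\to\rho^*$, and $\sum_{k=1}^nR_k\big/\sum_{k=1}^n\tau_k\to\rho^*$.
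\end{theorem}

\begin{prop}\label{prp-nec}
Let Assum.~\ref{cond-ss} hold. Suppose that \eqref{eq-aoe} with $\mu=0$ has two solutions whose difference is not constant. Then there is a GLIE behavior under which the iterates $Q_n$ of Differential Sarsa a.s.\ fail to converge.
\end{prop}

\subsection{Applications to Standard Algorithms and Behaviors}\label{sec-app}

Differential Q-learning is the case $e_{n+1}=\max_aQ_n(S_{n+1},a)-Q_n(i_{n+1})$. Under a GLIE behavior, $|e_{n+1}|\leq\lambda_n+2\|Q_n\|\ind\{D_{n+1}\}$, so Assum.~\ref{cond-ns} holds. Expected Sarsa replaces $Q_n(i_{n+1})$ by its conditional mean given $\F_n$ and $S_{n+1}$. Then $\E_n[e_{n+1}]=0$, and Assum.~\ref{cond-ns} holds for every $\mu$.

Assumption~\ref{cond-beh}(i) holds with $\mu=0$ for $\varepsilon_n$-greedy behavior with $\varepsilon_n\to0$, and for softmax behavior with temperature tending to zero. In the latter case, take $\lambda_n$ to be the square root of the temperature for large $n$.

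For Assum.~\ref{cond-beh}(ii), suppose that every action has conditional probability at least a constant times $\varepsilon_n$, where $\varepsilon_n$ is deterministic and nonincreasing. Any given pair is then selected within the next $|\cS|$ steps with probability at least a constant times $\varepsilon_{n+|\cS|}^{|\cS|}$. By the conditional Borel--Cantelli lemma, it suffices that $\sum_n\alpha_n\varepsilon_n^{|\cS|}=\infty$. In particular, Assum.~\ref{cond-beh}(ii) is automatic when all $\mu(s,a)>0$. Together with Rem.~\ref{rmk-mod}(b), this shows that Differential Sarsa with constant $\varepsilon\in(0,1)$ converges in every communicating SMDP.

\section{Proofs of Theorems~\ref{thm-1} and~\ref{thm-2}}\label{sec-3}

We use three standard facts without further comment \cite[Chap.~2]{HaH80}. For adapted square-integrable $Y_{n+1}$, the series $\sum_n\alpha_n(Y_{n+1}-\E_nY_{n+1})$ and $\sum_n\alpha_n^2Y_{n+1}^2$ converge a.s.\ on $\{\sup_n\E_n[Y_{n+1}^2]<\infty\}$. On the same event, $\frac1n\sum_{k<n}(Y_{k+1}-\E_kY_{k+1})\to0$ a.s. A nonnegative adapted series converges a.s.\ on the event where its conditional means are summable.

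\subsection{Preliminary Analysis}

\subsubsection{The Reward-Rate Estimate}

Fix a normalized solution $Q^\mu$ of \eqref{eq-aoe}, and define
$$\Delta(s,a):=\max_{a'}Q^\mu(s,a')-Q^\mu(s,a),\qquad\Gamma_{n+1}:=\Delta(i_{n+1})\,\ind\{A_{n+1}\text{ is free}\}.$$
Let $x_n:=Q_n-Q^\mu$ and $u_n:=\rho_n-\rho^\mu$. By \eqref{eq-alg} and \eqref{eq-norm},
\begin{equation}\label{eq-sum}
\textstyle u_n=\eta\sum_ix_n(i)\quad\text{for all }n.
\end{equation}
Write $\delta_n=x_n(i_{n+1})-x_n(i_n)+\omega_{n+1}$, where
$$\omega_{n+1}:=R_{n+1}-\rho_n\tau_{n+1}+Q^\mu(i_{n+1})-Q^\mu(i_n)+e_{n+1}.$$
Equation~\eqref{eq-aoe} gives
\begin{equation}\label{eq-mean}
\E_n[\omega_{n+1}+\Gamma_{n+1}]=-\bar\tau(i_n)u_n+\E_n[e_{n+1}].
\end{equation}
The terms $x_n(i_{n+1})-x_n(i_n)$ nearly telescope. To use this, define
$$v_n:=u_n-\eta\alpha_nx_n(i_n),\qquad\xi_n:=v_{n+1}-v_n-\eta\alpha_n\omega_{n+1}.$$
Entry $i_{n+1}$ changes at step $n$ only if $i_{n+1}=i_n$, and in that case $\delta_n=\omega_{n+1}$. Hence
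\begin{equation}\label{eq-xi}
\xi_n=\eta(\alpha_n-\alpha_{n+1})\,x_n(i_{n+1})-\eta\alpha_n\alpha_{n+1}\ind\{i_{n+1}=i_n\}\,\omega_{n+1}.
\end{equation}
Let $T_n:=1+\sum_{k<n}\alpha_k$. Since $\alpha_n\sum_{m\leq k<n}\alpha_k\leq\sum_{k\geq m}\alpha_k^2$ for every $m$, we have $\alpha_nT_n\to0$.

\begin{lemma}\label{lem-rate}
Under Assums.~\ref{cond-ss} and~\ref{cond-ns}, and for arbitrary free choices, the following hold a.s.
\begin{itemize}
\item[\rm(i)] With $U_n:=1+\max_{k\leq n}\|x_k\|$,
\begin{equation}\label{eq-rate}
u_n-v_n=o(U_n),\qquad-\|\Delta\|/\tmin-o(U_n)\leq v_n\leq o(U_n).
\end{equation}
\item[\rm(ii)] For Differential Sarsa, \eqref{eq-rate} holds with $U_n\equiv1$, and $\|x_n\|=O(T_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (ii), first take $U_n:=1+\max_{k\leq n}|u_k|$. In both cases $U_n$ is adapted and nondecreasing, and $\E_n[\omega_{n+1}^2]=O(U_n^2)$. From $\|x_{n+1}\|\leq\|x_n\|+\alpha_n|\omega_{n+1}|$ we obtain
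$$\textstyle\|x_n\|\leq\|x_0\|+U_n\sum_{k<n}\alpha_k|\omega_{k+1}|/U_k=O(U_nT_n).$$
Thus $u_n-v_n=o(U_n)$. Define $y_n$ by
\begin{equation}\label{eq-v}
v_{n+1}=\big(1-\eta\alpha_n\bar\tau(i_n)\big)v_n-\eta\alpha_n\Gamma_{n+1}+U_ny_n.
\end{equation}
By \eqref{eq-mean} and \eqref{eq-xi}, $y_n$ is the sum of a term of a convergent series, a term $o(\alpha_n)$, and a term $O((\alpha_n-\alpha_{n+1})T_n)$. Therefore $\sum_{k\leq n<k'}y_n\to0$ as $k\to\infty$, uniformly over $k'$ with $T_{k'}-T_k\leq2$.

Unroll \eqref{eq-v} up to time $n$, starting from a time after which $\eta\alpha_k\tmax\leq1$. Step $k$ receives the weight
$$\textstyle\Pi_k:=\prod_{k<m<n}(1-\eta\alpha_m\bar\tau(i_m))\leq\exp\big(-\eta\tmin(T_n-T_{k+1})\big).$$
The initial value contributes $o(1)$, and the $\Gamma$-terms contribute a number in $[-\|\Delta\|/\tmin,0]$. The factors $\Pi_kU_k$ are nondecreasing in $k$. Summation by parts on consecutive windows of $T$-length between $1$ and $2$ thus gives $\sum_k\Pi_kU_ky_k=o(U_n)$. This proves \eqref{eq-rate}. In case (ii), it yields $|u_n|\leq O(1)+o(U_n)$, so $U_n$ is bounded.
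\end{proof}

\subsubsection{An Abstract System}\label{sec-abs}

The core of the proof will be applied to both shifted and rescaled iterates, so we state it abstractly. Assumptions~\ref{cond-ss} and~\ref{cond-beh} are in force for the rest of Sec.~\ref{sec-3}.

Let $\Delta:\I\to[0,\infty)$ be any function with $\min_a\Delta(s,a)=0$ for all $s$, and define $\Gamma_{n+1}$ from it as before. Let $\Dmax$ be its largest value and $\Dmin$ its smallest positive value, with $\Dmin:=1$ if $\Delta=0$. A policy $\pi$ is \emph{conserving} if $\Delta(s,\pi(s))=0$ for all $s$. Let $\cC$ be the family of recurrent classes of the matrices $P_\pi$ with $\pi$ conserving. \emph{We assume that any two members of $\cC$ have a state in common}, and we put
$$c(z):=\max_{C\in\cC}\,\min\nolimits_Cz,\qquad z\in\R^\I.$$

Let $z_n\in\R^\I$ and $v_n,\omega_n\in\R$ be adapted and square-integrable, and let $\xi_n:=v_{n+1}-v_n-\eta\alpha_n\omega_{n+1}$. Let $\Omega_0$ be an event on which
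\begin{equation}\label{eq-H}
\sup_n\E_n[\omega_{n+1}^2]<\infty,\qquad\E_n[\omega_{n+1}+\Gamma_{n+1}]=-\bar\tau(i_n)v_n+o(1),\qquad\limsup_nv_n\leq0.
\end{equation}
Note that $v_n$ is bounded on $\Omega_0$. Step $n$ is \emph{regular} if $z_{n+1}$ differs from $z_n$ only at $i_n$, with
\begin{equation}\label{eq-R1}
z_{n+1}(i_n)=(1-\alpha_n)z_n(i_n)+\alpha_n\big(z_n(i_{n+1})+\omega_{n+1}\big),
\end{equation}
and if, in case $A_{n+1}$ is free and $D_{n+1}$ does not occur,
\begin{equation}\label{eq-R2}
z_n(i_{n+1})-\Gamma_{n+1}\geq z_n(S_{n+1},a)-\lambda_n\quad\text{whenever }\Delta(S_{n+1},a)=0.
\end{equation}
For example, with the quantities of the preceding subsection, every step is regular for $z_n=x_n-b$, where $b$ is a constant.

On a given sample path, a sequence of finite time intervals $[k,k']$ is \emph{admissible} if $k\to\infty$, $z_n\geq0$ on $[k,k']$, the steps $k\leq n<k'$ are regular, and $\sum_{k\leq n<k'}|\xi_n|\to0$. The intervals may depend on the entire path. In statements about them, $o(1)$ and `eventually' refer to the limit along the sequence. Any choice of subintervals is again admissible, so these statements hold uniformly over subintervals.

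\subsubsection{Comparison Estimates}

For a conserving $\pi$, let $j^\pi_{n+1}:=i_{n+1}$ if $A_{n+1}$ is forced, and $j^\pi_{n+1}:=(S_{n+1},\pi(S_{n+1}))$ otherwise. Given $\F_n$, this pair has law $P_\pi(i_n,\cdot)$. Put
$$\zeta_{n+1}:=\omega_{n+1}+\Gamma_{n+1}-(1+\Dmax)\ind\{D_{n+1}\}-\lambda_n-\bar\tau(i_n)v_n^-.$$
On $\Omega_0$, $\E_n[\zeta_{n+1}^2]$ is bounded and $\E_n[\zeta_{n+1}]\to0$. At a regular step with $z_n\geq0$, every conserving $\pi$ satisfies
\begin{equation}\label{eq-comp}
z_{n+1}(i_n)\geq(1-\alpha_n)z_n(i_n)+\alpha_n\big(z_n(j^\pi_{n+1})\wedge1+\bar\tau(i_n)v_n^-+\zeta_{n+1}\big).
\end{equation}

As in \cite{Tsi94,YuB13}, we remove the noise by subtracting an auxiliary iteration. Let $G\subset\I$ be closed under $P_\pi$. Let $H_{n+1}$ be either the sure event for all $n$, or the event $\{S_{n+1}=s,\ A_{n+1}\text{ is free}\}$ for a fixed state $s$ that $P_\pi$ reaches from every pair in $G$. Define $g_n\in\R^G$ by $g_0=0$ and, when $i_n\in G$,
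\begin{equation}\label{eq-g}
g_{n+1}(i_n)=(1-\alpha_n)g_n(i_n)+\alpha_n\big(\ind\{H_{n+1}^c\}\,g_n(j^\pi_{n+1})+\zeta_{n+1}\big),
\end{equation}
with all other entries unchanged. Let $f^k_n$, $n\geq k$, follow the same recursion with $\zeta$ replaced by $0$, starting from $f^k_k\equiv1$.

\begin{lemma}\label{lem-aux}
Almost surely on $\Omega_0$, $g_n\to0$, and $f^k_n\to0$ for every $k$.
\end{lemma}

\begin{proof}
We use the following theorem \cite[Thms.~1 and~3]{Tsi94}. An asynchronous stochastic fixed-point iteration for a weighted maximum-norm contraction converges a.s.\ to the fixed point, provided that the stepsizes of each entry have infinite sum and bounded sum of squares, and the noise is centered with conditional variance at most a constant times one plus the squared norm of the iterate.

The mean of the linear part of \eqref{eq-g} is a transient substochastic matrix, which is such a contraction. Hence $f^k_n\to0$. Also, the solution $\hat g_n\geq0$ of \eqref{eq-g} with $\zeta$ replaced by $1$ converges.

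By linearity, we may treat the inputs $\zeta_{n+1}-\E_n\zeta_{n+1}$ and $\E_n\zeta_{n+1}$ separately. The response to the first tends to $0$ on $\Omega_0$, by the theorem applied after multiplying this input by $\ind\{\E_n[\zeta_{n+1}^2]\leq m\}$, for $m=1,2,\ldots$. If the second input is at most $\kappa$ in absolute value from time $k$ on, its response is bounded in absolute value by a multiple of $f^k_n$ plus $\kappa\hat g_n$. Since $\kappa>0$ is arbitrary, this response also tends to $0$.
\end{proof}

\begin{lemma}\label{lem-comp}
Almost surely on $\Omega_0$, parts {\rm(i)--(iii)} hold for every admissible sequence, uniformly in $L\leq1$, and part {\rm(iv)} holds for every $L\leq1$.
\begin{itemize}
\item[\rm(i)] If $k'=k+1$ and $c(z_k)\geq L$, then $c(z_{k'})\geq L-o(1)$.
\item[\rm(ii)] Fix $\kappa>0$. If $c(z_k)\geq L$ and $v_n\leq-\kappa$ for $k\leq n<k'$, then $c(z_{k'})\geq L-o(1)$.
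\item[\rm(iii)] If $\min z_k\geq L$ and $c(z_n)\geq L$ on $[k,k']$, then $\min z_{k'}\geq L-o(1)$.
\item[\rm(iv)] If, for all large $n$, step $n$ is regular, $z_n\geq0$, and $c(z_n)\geq L$, then $\liminf_n\min z_n\geq L$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\iota$ be the supremum of $\alpha_n|\zeta_{n+1}|+2\|g_n\|$ over $n\geq k$ and over the finitely many processes \eqref{eq-g}. Then $\iota=o(1)$. For $C\in\cC$, let $\pi_C$ be a conserving policy with recurrent class $C$. Inequality~\eqref{eq-comp} with $\pi=\pi_C$ shows that $(\min_Cz_n)\wedge1$ falls by at most $\iota$ in one step. This proves (i).

For (ii), choose $C$ with $\min_Cz_k\geq L$, and use \eqref{eq-g} with $G=C$ and $H_{n+1}$ sure. Suppose $z_n-g_n\geq L-\iota/2$ on $C$, as is true for $n=k$. If $i_n\in C$, then $z_n(j^{\pi_C}_{n+1})\wedge1+\bar\tau(i_n)v_n^-\geq L-\iota+\tmin\kappa$, which is eventually at least $L$. Subtracting \eqref{eq-g} from \eqref{eq-comp} then gives the same bound at time $n+1$. Hence $\min_Cz_{k'}\geq L-\iota$.

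For (iii), we first prove an anchoring property on any subinterval $[k_1,k_2]$. Let $C,C'\in\cC$, let $G$ be either $C$ or $\I$, and let $L'\leq1$. Then
\begin{equation}\label{eq-anchor}
\min\nolimits_Gz_{k_1}\geq L'\ \text{ and }\ \min\nolimits_{C'}z_n\geq L'\text{ on }[k_1,k_2]\quad\Longrightarrow\quad\min\nolimits_Gz_{k_2}\geq L'-\iota.
\end{equation}
Let $s$ be a common state of $C$ and $C'$. Two recurrent classes of the same $P_\pi$ that share a state also share a pair, so $C$ is the only recurrent class of $P_{\pi_C}$. We may therefore use \eqref{eq-g} with $\pi_C$, $G$, and $s$. We show by induction that $z_n-g_n\geq L'-\iota/2$ on $G$. Let $i_n\in G$. On $H_{n+1}$, apply \eqref{eq-comp} with $\pi_{C'}$, whose target pair lies in $C'$ and has value at least $L'$. Off $H_{n+1}$, apply it with $\pi_C$, whose target pair $j\in G$ satisfies $z_n(j)\wedge1\geq L'-\iota/2+g_n(j)$. In both cases, subtracting \eqref{eq-g} completes the induction and proves \eqref{eq-anchor}.

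The class attaining $c(z_n)$ may change with $n$. To handle this, we claim the following. If $\min_Cz_{k_1}\geq L$, and at most $m$ classes have minimum at least $L$ at some time in $[k_1,k_2]$, then $\min_Cz_n\geq L-2m\iota$ on $[k_1,k_2]$. Fix $n$, and let $t\leq n$ be the last time with $\min_Cz_t\geq L$. If $t=n$, there is nothing to prove; this is always the case when $m=1$, because $c(z_n)\geq L$. Otherwise at most $m-1$ classes reach $L$ during $[t+1,n]$, and some class $C'$ does so at time $t+1$. By induction on $m$, the minimum on $C'$ is at least $L-2(m-1)\iota$ throughout $[t+1,n]$. Also $\min_Cz_{t+1}\geq L-\iota$. So \eqref{eq-anchor}, with $G=C$ and $L'=L-(2m-1)\iota$, proves the claim.

Thus a single class $C$ satisfies $\min_Cz_n\geq L':=L-2|\cC|\iota$ throughout $[k,k']$. Applying \eqref{eq-anchor} with $C'=C$ and $G=\I$ proves (iii).

In the situation of (iv), the claim provides such a class on $[k,\infty)$ for every large $k$. Since $z_k\geq0$ and $L'\leq1$, the induction used for \eqref{eq-anchor}, with $G=\I$, now gives $z_n-g_n\geq L'-\iota/2-f^k_n$ for all $n\geq k$. Let $n\to\infty$ and then $k\to\infty$.
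\end{proof}

\subsection{Stability Proof}

By Lem.~\ref{lem-comp}(iii), the smallest entry can fall appreciably only if $c(z_n)$ falls. Small errors could in principle lower $c(z_n)$ indefinitely while the rarely visited entries wait for an update. The Lyapunov function constructed next rules this out. We remain in the abstract setting of Sec.~\ref{sec-abs} through Prop.~\ref{prp-barrier}.

\subsubsection{A Counting Lyapunov Function}

For $\theta>0$, let $\sigma:=\theta/(2d)$ and $\ell_m:=\theta+2\sigma m$ for $0\leq m\leq d$. With $Y$ uniform on $[0,\sigma]^\I$, define
$$N_\theta(z):=\E\Big[\min_{B\subset\I}\Big\{\sum_{i\in B}\big(z(i)+Y(i)\big)+\sum_{m=|B|+1}^d\ell_m\Big\}\Big].$$
The minimizer is a.s.\ unique. Let $w_B(z)$ be the probability that it equals $B$.

\begin{lemma}\label{lem-N} \hfill
\begin{itemize}
\item[\rm(i)] Each $w_B$ is Lipschitz continuous, and $\partial_iN_\theta=\sum_Bw_B\ind_B(i)\geq0$.
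\item[\rm(ii)] If $w_B(z)>0$, then $z\leq\ell_{|B|}$ on $B$ and $z\geq\ell_{|B|}+\sigma$ off $B$. Changing an entry of $z$ within $(2\theta,\infty)$ affects neither $N_\theta$ nor $w_B$.
\item[\rm(iii)] If $z\geq0$, then $0\leq N_\theta(z)/\theta\leq2d$. If in addition some entry of $z$ lies in $[\theta/4,\theta/2]$, then
$$\frac{N_{\theta/2}(z)}{\theta/2}\geq\frac{N_\theta(z)}{\theta}+\frac14.$$
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows by differentiating under the expectation, because the law of $z+Y$ is Lipschitz in $z$ for the total variation distance. For (ii), neither removing an element from the minimizer nor adding one can lower the objective. In particular, an entry above $2\theta$ never belongs to the minimizer, and an entry at most $\theta$ always does. For (iii), the upper bound comes from $B=\varnothing$. Also $N_\theta(z)/\theta=N_1(z/\theta)$, the function $N_1$ is nondecreasing, and $\partial_iN_1=1$ wherever the $i$th entry is at most $1$. Thus $N_1(2z/\theta)-N_1(z/\theta)\geq z(i)/\theta$ whenever $z(i)\leq\theta/2$.
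\end{proof}

The gap of width $\sigma$ in (ii) guarantees a definite gain whenever the trajectory leaves $B$. The next lemma shows that time spent outside $B$ is paid for either by such exits or by suboptimal choices.

\begin{lemma}\label{lem-h}
There is $K\geq1$ such that for every $A\subset\I$ containing no member of $\cC$, with $B:=\I\setminus A$, some function $h_B:\I\to[0,K]$ satisfies, for all $n$,
$$\E_n[h_B(i_{n+1})]-h_B(i_n)+\ind_A(i_n)\leq K\,\E_n\big[\ind_B(i_n)\ind_A(i_{n+1})+\ind_A(i_n)\ind\{\Gamma_{n+1}>0\}\big].$$
\end{lemma}

\begin{proof}
Under every conserving $\pi$, the chain $P_\pi$ leaves $A$ a.s. The maximal expected exit time $h_B$ over these policies is therefore finite and satisfies Bellman's equation \cite[Sec.~2.2]{BeT96}. That is, $h_B=0$ on $B$ and, for $i\in A$,
$$h_B(i)=1+\sum_sp(s\mid i)\Big[\sum_a\mu(s,a)h_B(s,a)+(1-\mu(s))\max_{a:\,\Delta(s,a)=0}h_B(s,a)\Big].$$
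Let $K\geq1$ bound all these functions. If $i_n\in A$, then $\E_n[h_B(i_{n+1})]\leq h_B(i_n)-1+K\Pr(\Gamma_{n+1}>0\mid\F_n)$. If $i_n\in B$, use $h_B\leq K\ind_A$.
\end{proof}

Set $h_B:=0$ for all remaining sets $B$. To account for the feedback through $v_n$, define
$$\kappa_1:=\frac{\sigma}{4K\tmax},\qquad\kappa_2:=\frac{24\,\theta}{\tmin},\qquad q_0:=\frac{\kappa_1}{2\kappa_2}=\frac{\tmin}{384\,dK\tmax}.$$
Let $q(v):=1\wedge(\kappa_1/|v|-q_0)^+$ for $v<0$, and $q(v):=1$ for $v\geq0$. This function is Lipschitz continuous. It satisfies $q(v)v^-\leq\kappa_1$ and
\begin{equation}\label{eq-q}
\begin{aligned}
&q(v)=1\ \text{ if }v\geq-\kappa_1/2,\qquad&&q(v)\leq\tfrac12\ \text{ if }v\leq-2\kappa_1,\\
&q(v)\geq q_0\ \text{ if }v\geq-\kappa_2,&&q(v)=0\ \text{ if }v\leq-2\kappa_2.
\end{aligned}
\end{equation}
Since $q_0$ does not depend on $\theta$, there is $\theta_0\in(0,\frac12]$ such that
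\begin{equation}\label{eq-theta}
3\theta\leq q_0\Dmin\quad\text{and}\quad8K\tmax\kappa_2\leq\Dmin\qquad\text{for all }\theta\leq\theta_0.
\end{equation}
Our Lyapunov function is
$$W_n:=N_\theta(z_n)-\frac1\eta\int_0^{v_n}q(v)\,dv.$$
Let $\cE_n\in\F_n$ be the union of the three events
$$\{z_n(i_n)>2\theta,\ v_n\geq-\kappa_2\},\qquad\{z_n(i_n)\leq\theta,\ v_n\leq-2\kappa_1\},\qquad\{-\kappa_2\leq v_n\leq-2\kappa_1\}.$$

\begin{lemma}\label{lem-drift}
Fix $\theta\leq\theta_0$. There is $c_0>0$ such that, a.s.\ on $\Omega_0$, every admissible sequence with $c(z_n)\leq\theta$ on $[k,k']$ satisfies
$$\textstyle W_{k'}-W_k\geq c_0\sum_{k\leq n<k'}\alpha_n\ind\{\cE_n\}-o(1).$$
\end{lemma}

\begin{proof}
Let $\bar z_n$ be $z_n$ clipped entrywise to $[0,Z]$, where $Z:=\Dmax+2$. Fix $k\leq n<k'$. Abbreviate $i=i_n$, $j=i_{n+1}$, $\bar z=\bar z_n$, $v=v_n$, and $q=q(v_n)$, and drop the index $n+1$ from $\omega$, $\Gamma$, and $D$.

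\smallskip
\emph{Step 1: expansion.} By \eqref{eq-R1},
\begin{equation}\label{eq-low}
z_{n+1}(i)\geq\bar z(i)+\alpha_n\big(\bar z(j)-\bar z(i)+\omega\big).
\end{equation}
The function $N_\theta$ is nondecreasing with Lipschitz gradient, and $N_\theta(\bar z)=N_\theta(z_n)$. Also, $q$ is Lipschitz with values in $[0,1]$. Hence
\begin{equation}\label{eq-taylor}
W_{n+1}-W_n\geq\alpha_n\sum_Bw_B(\bar z)X_B-O\big(\alpha_n^2(1+\omega^2)\big)-|\xi_n|/\eta,
\end{equation}
where $X_B:=\ind_B(i)\big(\bar z(j)-\bar z(i)+\omega\big)-q\omega$. Because of the clipping, the second-order error does not involve $\|z_n\|$.

\smallskip
\emph{Step 2: a pathwise bound on $X_B$.} Fix $B$ with $w_B(\bar z)>0$. Put $A:=\I\setminus B$, $\ell:=\ell_{|B|}\in[\theta,2\theta]$, and $\phi_B:=\bar z\wedge\ell$. By Lem.~\ref{lem-N}(ii), $z_n>\theta\geq c(z_n)$ on $A$, so $A$ contains no member of $\cC$. Considering $i\in B$ and $i\in A$ separately, we find
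$$\ind_B(i)\big(\bar z(j)-\bar z(i)\big)\geq\phi_B(j)-\phi_B(i)+\ind_B(i)(\bar z(j)-\ell)^+.$$
Consequently,
\begin{equation}\label{eq-X}
X_B\geq\phi_B(j)-\phi_B(i)+\ind_B(i)\big[(\bar z(j)-\ell)^+-(1-q)\Gamma\big]+\ind_A(i)\,q\Gamma+(\ind_B(i)-q)(\omega+\Gamma).
\end{equation}
We claim that, as soon as $\lambda_n\leq\theta/2$,
\begin{equation}\label{eq-X2}
(\bar z(j)-\ell)^+-(1-q)\Gamma\geq\sigma\ind_A(j)-3\theta\,\ind\{v<-\kappa_2\}-(1-q)\Dmax\ind\{D\}.
\end{equation}
If $\Gamma=0$ or $D$ occurs, this follows from Lem.~\ref{lem-N}(ii). Otherwise, \eqref{eq-R2} and $z_n\geq0$ give $\bar z(j)\geq\Gamma-\theta/2$, so the left side is at least $q\Dmin-5\theta/2$. This is always at least $\sigma-3\theta$, since $\sigma\leq\theta/2$. If $v\geq-\kappa_2$, it is at least $\theta/2\geq\sigma$, by \eqref{eq-q} and \eqref{eq-theta}. The claim follows.

\smallskip
\emph{Step 3: the conditional mean.} Let $\beta:=\sigma\wedge(q\Dmin)$ and $\psi_B:=\phi_B+\beta h_B/K$. The terms $\sigma\ind_B(i)\ind_A(j)$ and $\ind_A(i)q\Gamma$ from \eqref{eq-X}--\eqref{eq-X2} add up to at least $\beta\big[\ind_B(i)\ind_A(j)+\ind_A(i)\ind\{\Gamma>0\}\big]$. With $\bar\omega:=\E_n[\omega+\Gamma]$, Lem.~\ref{lem-h} therefore gives
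\begin{align*}
\E_n[X_B-\psi_B(j)]+\psi_B(i)\geq{}&\ind_A(i)\big[\beta/K-q\bar\omega\big]\\
&+\ind_B(i)\big[(1-q)\big(\bar\omega-\Dmax\Pr(D\mid\F_n)\big)-3\theta\,\ind\{v<-\kappa_2\}\big].
\end{align*}
We bound the two brackets for large $n$, using $\bar\omega=-\bar\tau(i)v+o(1)$.

For the first bracket, $qv^-\leq\kappa_1$ and $qv^-\leq2q\kappa_2$ imply $q\tmax v^-\leq\beta/(4K)$, by \eqref{eq-theta}. Also $q\leq\beta/\sigma$, since $\sigma\leq\Dmin$. Hence the bracket is at least $\beta/(2K)\geq0$. Moreover, $\beta=\sigma$ when $v\geq-\kappa_2$.

The second bracket vanishes if $q=1$. If $q<1$, then $v<-\kappa_1/2$, so $\bar\omega-\Dmax\Pr(D\mid\F_n)\geq\tmin|v|/2$. As $\kappa_2>2\kappa_1$, the bracket is nonnegative for $v>-2\kappa_1$. For $v\leq-2\kappa_1$, its first term is at least $\tmin|v|/4$, whereas $3\theta\,\ind\{v<-\kappa_2\}\leq\tmin|v|/8$. The bracket is then at least $\tmin\kappa_1/4$.

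Recall that $z_n(i)>2\theta$ forces $i\in A$ and that $z_n(i)\leq\theta$ forces $i\in B$. With $c_0:=\frac{\sigma}{2K}\wedge\frac{\tmin\kappa_1}{4}$, we conclude that
\begin{equation}\label{eq-drift}
\E_n[X_B-\psi_B(j)]\geq-\psi_B(i)+c_0\ind\{\cE_n\}.
\end{equation}

\emph{Step 4: summation.} This step is the usual treatment of a corrector by summation by parts \cite{BMP90}. The formulas for $X_B$ and $\psi_B$ make sense for all $n$ and $B$. The variables $\sum_Bw_B(\bar z_n)(X_B-\psi_B(i_{n+1}))$ have bounded conditional second moments on $\Omega_0$. Their centered versions, weighted by $\alpha_n$, thus form a convergent series, which does not depend on the choice of intervals. Put $\Psi_n:=\sum_Bw_B(\bar z_n)\psi_B\in\R^\I$. Then \eqref{eq-taylor} and \eqref{eq-drift} give
$$W_{k'}-W_k\geq c_0\sum_{k\leq n<k'}\alpha_n\ind\{\cE_n\}+\sum_{k\leq n<k'}\alpha_n\big(\Psi_n(i_{n+1})-\Psi_n(i_n)\big)-o(1).$$
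The vector $\Psi_n$ is a bounded Lipschitz function of $(\bar z_n,v_n)$, and $\alpha_n$ is nonincreasing. The second sum is therefore at most a constant times
\begin{equation}\label{eq-var}
\alpha_k+\sum_{k\leq n<k'}\alpha_n|v_{n+1}-v_n|+\sum_{i'\in\I}\,\sum_{k\leq n<k'}\alpha_n|\bar z_{n+1}(i')-\bar z_n(i')|
\end{equation}
in absolute value. The middle term is $o(1)$, because $|v_{n+1}-v_n|\leq\eta\alpha_n|\omega_{n+1}|+|\xi_n|$. In the last term, write $|y|=y+2y^-$. The signed increments contribute $O(\alpha_k)$, by summation by parts. By \eqref{eq-low}, their negative parts are at most $\alpha_n(Z+|\omega_{n+1}|)$. Hence \eqref{eq-var} is $o(1)$.
\end{proof}

\subsubsection{A Barrier Property and Proof Completion}

Let $\gamma:=2^{-(8d+2)}$.

\begin{prop}\label{prp-barrier}
Fix $\theta\leq\theta_0$. Almost surely on $\Omega_0$, every admissible sequence eventually satisfies:
\begin{itemize}
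\item[\rm(i)] if $c(z_k)>\theta$, then $c(z_n)>\gamma\theta$ on $[k,k']$;
\item[\rm(ii)] if $\min z_k>\theta$, then $\min z_{k'}\geq\gamma\theta/2$.
\end{itemize}
\end{prop}

\begin{proof}
Part (ii) follows from (i) and Lem.~\ref{lem-comp}(iii). If (i) fails, we may pass to a subsequence and to subintervals with $c(z_k)>\theta$ and $c(z_{k'})\leq\gamma\theta$. Let $\bar m:=8d+1$ and $\theta^m:=2^{-m}\theta$, where $m$ is a superscript, so that $\theta^{\bar m+1}=\gamma\theta$. For $0\leq m\leq\bar m+1$, let $s_m\in(k,k']$ be the earliest time such that $c(z_n)\leq\theta^m$ throughout $[s_m,k']$. These times are nondecreasing in $m$, and $c(z_{s_m})\geq\theta^m-o(1)$ by Lem.~\ref{lem-comp}(i).

Fix $\kappa>0$. For $m\leq\bar m$, let $t_m$ be the first $n\geq s_m$ at which $v_n>-\kappa$ or $n=k'$. By Lem.~\ref{lem-comp}(ii), eventually $c(z_n)>\theta^{m+1}$ on $[s_m,t_m]$. Hence $t_m<s_{m+1}\leq k'$. Since $\limsup_nv_n\leq0$, we eventually have
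$$|v_{t_m}|\leq\kappa,\qquad c(z_{t_m})\in(\theta^{m+1},\theta^m].$$
For $m<\bar m$, apply Lem.~\ref{lem-drift} with parameter $\theta^m$ on $[t_m,t_{m+1}]$. It gives
$$N_{\theta^m}(z_{t_{m+1}})\geq N_{\theta^m}(z_{t_m})-2\kappa/\eta-o(1).$$
The number $c(z_{t_{m+1}})$ is an entry of $z_{t_{m+1}}$ and lies in $[\theta^m/4,\theta^m/2]$. By Lem.~\ref{lem-N}(iii),
$$\frac{N_{\theta^{m+1}}(z_{t_{m+1}})}{\theta^{m+1}}\geq\frac{N_{\theta^m}(z_{t_m})}{\theta^m}+\frac14-\frac{2\kappa}{\eta\gamma\theta}-o(1).$$
All these ratios lie in $[0,2d]$. Summing over $0\leq m<\bar m$ and passing to the limit yields $2d\geq2d+\frac14-2\bar m\kappa/(\eta\gamma\theta)$. This is false for small $\kappa$.
\end{proof}

\begin{proof}[Proof of stability in Thm.~\ref{thm-1}]
Use the original $\Delta$, $\omega_n$, and $v_n$. Then $\cC$ is the family of optimal classes. By \eqref{eq-mean} and Lem.~\ref{lem-rate}(ii), \eqref{eq-H} holds a.s. Take $\theta=\theta_0$, let $b_n$ be the largest multiple of $2\theta$ not exceeding $\min_{m\leq n}\min x_m$, and put $z_n:=x_n-b_n\geq0$.

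Suppose that $b_n\to-\infty$, and consider the successive maximal intervals $[k,k']$ on which $b_n$ is constant. Their steps are regular. Since $\min x_{n+1}\geq\min x_n-\alpha_n|\omega_{n+1}|$ and $\alpha_n\omega_{n+1}\to0$,
$$\min z_k\geq2\theta-o(1),\qquad\min z_{k'}=o(1).$$
By \eqref{eq-sum} and Lem.~\ref{lem-rate}(ii), $\sum_ix_n(i)$ is bounded. Hence $\|x_n\|=O(1+|b_k|)=O(T_k)$ throughout $[k,k']$. Then \eqref{eq-xi} gives $\sum_{k\leq n<k'}|\xi_n|=O(\alpha_kT_k)+o(1)=o(1)$. The sequence is thus admissible, which contradicts Prop.~\ref{prp-barrier}(ii). So $x_n$ is a.s.\ bounded below. As the sum of its entries is bounded, $x_n$ is bounded.
\end{proof}

\begin{proof}[Proof of stability in Thm.~\ref{thm-2}]
Let the SMDP be unichain. We rescale the iterates, in the spirit of \cite{BoM00}, and use the abstract system with $\Delta=0$. Every policy is then conserving, and any two members of $\cC$ share a state, by the argument in Rem.~\ref{rmk-mod}(a).

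Let $\Lambda_n\geq1$ be the least power of $8d$ with $\max_{m\leq n}\|Q_m\|\leq\Lambda_n$, and let $\Omega_0:=\{\Lambda_n\to\infty\}$. For this proof, define
$$z_n:=\frac{Q_n}{\Lambda_n}+\frac1{2d},\qquad\omega_{n+1}:=\frac{R_{n+1}-\rho_n\tau_{n+1}+e_{n+1}}{\Lambda_n},\qquad v_n:=\frac{\rho_n-\eta\alpha_nQ_n(i_n)}{\Lambda_n}.$$
On $\Omega_0$, Lem.~\ref{lem-rate}(i) and \eqref{eq-sum} give $\rho_n=o(\Lambda_n)$ and $\sum_iQ_n(i)=o(\Lambda_n)$. Thus $v_n\to0$, and \eqref{eq-H} holds by Assum.~\ref{cond-ns}. It follows that $\|Q_{n+1}-Q_n\|=o(\Lambda_n)$. Every step with $\Lambda_{n+1}=\Lambda_n$ is regular. At such a step, the computation behind \eqref{eq-xi} gives $|\xi_n|\leq\eta(\alpha_n-\alpha_{n+1})+\eta\alpha_n^2|\omega_{n+1}|$, and these bounds are summable.

On $\Omega_0$ there are infinitely many maximal intervals on which $\Lambda_n$ is constant. At the start $k$ of such an interval, $\|Q_k\|/\Lambda_k\leq\frac1{8d}+o(1)$. So eventually $\min z_k>\theta:=\theta_0\wedge\frac1{4d}$. At the end of the interval, $\|Q_n\|/\Lambda_n=1-o(1)$. On the other hand, $z_n\geq0$ and $\sum_iQ_n(i)=o(\Lambda_n)$ together imply $\|Q_n\|/\Lambda_n\leq\frac12+o(1)$. Hence $z_n$ acquires a negative entry within the interval. Let $k'+1$ be the first time this happens. The intervals $[k,k']$ are admissible, with $\min z_{k'}=o(1)$. This contradicts Prop.~\ref{prp-barrier}(ii), so $\Omega_0$ has probability zero.
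\end{proof}

\subsection{Convergence Given Stability}\label{sec-cvg}

We now complete the proofs of both theorems. Return to the original $\Delta$, $\omega_n$, and $v_n$, and let $\Omega_0:=\{\sup_n\|Q_n\|<\infty\}$. On $\Omega_0$, \eqref{eq-H} holds by \eqref{eq-mean} and Lem.~\ref{lem-rate}(i), and $\sum_n|\xi_n|<\infty$ by \eqref{eq-xi}. Fix a path in $\Omega_0$ on which the preceding a.s.\ statements hold for $z_n=x_n-b$, for all rational $b$ and all rational $\theta\leq\theta_0$.

\smallskip
\emph{The error converges to a constant vector.} Let $b^*:=\liminf_n\min x_n$. Given a rational $\theta\leq\theta_0$, choose a rational $b\in(b^*-\gamma\theta,b^*)$. Then $z_n\geq0$ for large $n$, so every sequence of late intervals with $k\to\infty$ is admissible. Moreover,
\begin{equation}\label{eq-liminf}
\liminf\nolimits_n\min z_n<\gamma\theta.
\end{equation}
By Lem.~\ref{lem-comp}(iv), $c(z_n)<\gamma\theta$ infinitely often. By Prop.~\ref{prp-barrier}(i), $c(z_n)\leq\theta$ for all large $n$. Since $W_n$ is bounded, Lem.~\ref{lem-drift} gives $\sum_n\alpha_n\ind\{\cE_n\}<\infty$. As $\cE_n\in\F_n$, this implies, outside a further null set, that $\sum_n\alpha_n\ind\{\cE_n\}|\omega_{n+1}|<\infty$. Therefore
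\begin{equation}\label{eq-fv}
\textstyle\sum_n\ind\{\cE_n\}\big(|v_{n+1}-v_n|+\|z_{n+1}-z_n\|\big)<\infty.
\end{equation}
The increments of $v_n$ and $z_n$ tend to zero. By \eqref{eq-fv}, $v_n$ therefore crosses the interval $[-\kappa_2,-2\kappa_1]$ only finitely often. This leaves two cases.

Suppose first that $v_n\leq-2\kappa_1$ for all large $n$. Fix $i$. Every late update of $i$ with $z_n(i)\leq\theta$ then falls in $\cE_n$. Assumption~\ref{cond-beh}(ii) shows that $z_n(i)>\theta$ infinitely often, and \eqref{eq-fv} shows that $z_n(i)$ has finite total variation over the steps at which it is at most $\theta$. Hence $\liminf_nz_n(i)\geq\theta$ for every $i$, which contradicts \eqref{eq-liminf}.

Thus $v_n\geq-\kappa_2$ for all large $n$. The same reasoning, applied to updates with $z_n(i)>2\theta$, gives $\limsup_nz_n(i)\leq2\theta$ for every $i$. So $\limsup_n\max x_n\leq b^*+2\theta$. Letting $\theta\downarrow0$, we see that every entry of $x_n$ tends to $b^*$.

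\smallskip
\emph{The constant is zero.} By \eqref{eq-R2}, for large $n$ we have $\Gamma_{n+1}=0$ unless $D_{n+1}$ occurs. Hence $\E_n[\Gamma_{n+1}]\to0$. By \eqref{eq-sum}, $v_n\to\eta db^*$. By \eqref{eq-H}, $v_{n+1}-v_n$ equals $-\eta\alpha_n(\bar\tau(i_n)v_n+o(1))$ plus a term of a convergent series. Since $\sum_n\alpha_n=\infty$, we must have $b^*=0$. This proves conclusion (i). The argument applies to any normalized solution $Q^\mu$, so in Thm.~\ref{thm-1} that solution is unique.

\smallskip
\emph{The earned reward rate.} The variables $R_{n+1}-\rho^\mu\tau_{n+1}+Q^\mu(i_{n+1})-Q^\mu(i_n)$ have bounded conditional second moments, and their conditional means $-\E_n[\Gamma_{n+1}]$ tend to $0$. Hence $\frac1n\sum_{k=1}^n(R_k-\rho^\mu\tau_k)\to0$. Also $\liminf_n\frac1n\sum_{k=1}^n\tau_k\geq\tmin$. This proves conclusion (ii) and completes the proofs of Thms.~\ref{thm-1} and~\ref{thm-2}. \qed

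\section{Further Convergence Analysis for General Communicating Models}\label{sec-4}

We now drop Assum.~\ref{cond-mod} and take $e_n=0$. If all $\mu(s,a)>0$, the normalized solution $Q^\mu$ is still unique, by Thm.~\ref{thm-1} and Sec.~\ref{sec-app}.

\begin{lemma}\label{lem-bdd}
The normalized solutions of \eqref{eq-aoe} are bounded uniformly over $0\leq\mu\leq1/(2|\cA|)$. The map $\varepsilon\mapsto Q^\varepsilon$ has finite total variation on $(0,\frac12]$.
\end{lemma}

\begin{proof}
The rate $\rho^\mu$ lies between the extreme values of $\bar r/\bar\tau$. Let $V(s)$ denote the bracket in \eqref{eq-aoe}. It is at least the uniform average of $Q(s,\cdot)$. Hence $V\geq\bar PV-K_1$, where $\bar P$ is the irreducible state transition matrix of the uniformly random policy and $K_1$ does not depend on $\mu$. Thus $V':=V-\min V$ satisfies $\bar P(s,s')V'(s')\leq V'(s)+K_1$. Following paths from a minimizer of $V$ bounds $V'$ uniformly. Equations~\eqref{eq-aoe} and~\eqref{eq-norm} then bound $Q$.

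The graph of $\varepsilon\mapsto(Q^\varepsilon,\rho^\varepsilon)$ is defined by \eqref{eq-aoe}--\eqref{eq-norm}, so it is semialgebraic. A semialgebraic function of one variable is monotone on each of finitely many intervals that partition its domain \cite[Chap.~3]{vdD98}. If it is bounded, it therefore has finite variation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-3}}

By Lem.~\ref{lem-bdd} and \eqref{eq-norm}, $(Q^\varepsilon,\rho^\varepsilon)$ converges as $\varepsilon\downarrow0$. The limit solves \eqref{eq-aoe} with $\mu=0$. Lemma~\ref{lem-rate}(ii), applied with $\mu=0$ and all choices regarded as free, shows that a.s.\ $\rho_n$ is bounded and $\|Q_n\|=O(n^{1-\nu})$.

From now on, regard the uniform draws as forced. Define $x_n,u_n,v_n,\omega_{n+1}$, and $\Gamma_{n+1}$ as in Sec.~\ref{sec-3}, but relative to $(Q^{\varepsilon_n},\rho^{\varepsilon_n})$. Then \eqref{eq-sum} still holds. By Lem.~\ref{lem-bdd}, the moving reference adds only absolutely summable terms to the recursions for $x_n$ and $v_n$. Let $j_{n+1}:=j^\pi_{n+1}$ for a policy $\pi$ that is greedy for $Q^{\varepsilon_n}$. Since all free choices are greedy for $Q_n$,
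\begin{equation}\label{eq-j}
x_n(i_{n+1})-\Gamma_{n+1}\geq x_n(j_{n+1}).
\end{equation}

Let $t_m:=\min\{n:T_n\geq m\}$, which is of order $m^{1/(1-\nu)}$. Fix $\nu'\in(0,\nu-\frac12)$. Below, $\vartheta_m$ denotes a nonnegative sequence that is the sum of an $O(m^{-\nu'})$ sequence and a summable one, and $c_1>0$ denotes a constant. Both may change from line to line, and $m$ is large.

\smallskip
\emph{Step 1: noise and visits.} The variables $M_{n+1}:=\omega_{n+1}+\Gamma_{n+1}+\bar\tau(i_n)u_n$ are martingale differences with a.s.\ bounded conditional variances. So $\sum_nn^{\nu'}\alpha_nM_{n+1}\ind\{i_n=i\}$ converges for each $i$. By summation by parts, the sums of $\alpha_nM_{n+1}\ind\{i_n=i\}$ over intervals starting after $t_m$ are uniformly $O(m^{-\nu'})$.

Call $(i,j)$ an \emph{edge} if $j=(s,a)$ and $p(s\mid i)>0$. Put $\bar\varepsilon_m:=\varepsilon_{t_{m+d}}=m^{-o(1)}$. Divide time into groups of $d+1$ consecutive steps. In a group ending before $t_{m+d}$, with conditional probability at least $c_1\bar\varepsilon_m^{\,d+1}$, some step has $i_n=i$ and is followed by the forced pair $j$. Apply the preceding martingale estimate to the centered indicators of these events. Since $m^{-\nu'}=o(\bar\varepsilon_m^{\,d+1})$, we obtain, for every edge and $m\leq m'<m+d$,
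\begin{equation}\label{eq-edge}
\sum_{t_{m'}\leq n<t_{m'+1}}\alpha_n\ind\{i_n=i,\ j_{n+1}=j\}\geq c_1\bar\varepsilon_m^{\,d+1}.
\end{equation}

\emph{Step 2: the reward-rate error.} In the recursion for $v_n$, discard the nonpositive $\Gamma$-term. By \eqref{eq-xi}, Step~1, and $\alpha_n\|x_n\|=O(n^{1-2\nu})$,
$$u_n\leq u_{t_m}\prod_{t_m\leq n'<n}\big(1-\eta\alpha_{n'}\bar\tau(i_{n'})\big)+\vartheta_m,\qquad t_m\leq n\leq t_{m+d}.$$
The product lies in $[c_1,1]$, and for $n=t_{m+d}$ it is at most $1-c_1$. Iterating the latter case shows that $u_{t_m}^+\leq\vartheta_m$. Hence
\begin{equation}\label{eq-ublock}
u_n\leq-c_1u_{t_m}^-+\vartheta_m,\qquad t_m\leq n\leq t_{m+d}.
\end{equation}

\emph{Step 3: the smallest entry.} On $[t_m,t_{m+d}]$, put $z_n:=x_n-\min x_{t_m}$. Unroll the recursion of entry $i$ over a subinterval $[k,k']$. Its weights $\Pi_n:=\prod_{n<n'<k',\,i_{n'}=i}(1-\alpha_{n'})$ lie in $[c_1,1]$ and are nondecreasing in $n$. By \eqref{eq-j}, \eqref{eq-ublock}, and Step~1,
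\begin{equation}\label{eq-unroll}
z_{k'}(i)\geq\Pi_{k-1}z_k(i)+\sum_{k\leq n<k',\ i_n=i}\Pi_n\alpha_n\big(z_n(j_{n+1})+c_1u_{t_m}^-\big)-\vartheta_m.
\end{equation}
Taking $k=t_m$ and applying Gronwall's inequality to $(\min z_n)^-$ shows that $z_n\geq-\vartheta_m$ throughout $[t_m,t_{m+d}]$. Then \eqref{eq-unroll} gives $z_{k'}(i)\geq c_1z_k(i)^+-\vartheta_m$. Combined with \eqref{eq-edge}, it also gives, for every edge $(i,j)$ and $m\leq m'<m+d$,
$$z_{t_{m'+1}}(i)\geq c_1\bar\varepsilon_m^{\,d+1}\big(z_{t_{m'}}(j)^++u_{t_m}^-\big)-\vartheta_m.$$
Every pair is joined to a maximizer of $x_{t_m}$ by a path of between $1$ and $d$ edges. Applying these bounds backward along the path yields
$$\min x_{t_{m+d}}\geq\min x_{t_m}+c_1\bar\varepsilon_m^{\,d(d+1)}\big(\max x_{t_m}-\min x_{t_m}+u_{t_m}^-\big)-\vartheta_m.$$
Let $y_m:=(\min x_{t_m})^-$. By \eqref{eq-sum}, $y_m\leq\max x_{t_m}-\min x_{t_m}+u_{t_m}^-/(\eta d)$. Therefore
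$$y_{m+d}\leq\big(1-c_1\bar\varepsilon_m^{\,d(d+1)}\big)y_m+\vartheta_m.$$
Since $\bar\varepsilon_m^{\,d(d+1)}=m^{-o(1)}$, it follows that $y_m\to0$. As $z_n\geq-\vartheta_m$, we get $\liminf_n\min x_n\geq0$. By \eqref{eq-sum} and \eqref{eq-ublock}, $\limsup_n\sum_ix_n(i)\leq0$. Hence $x_n\to0$ and $u_n\to0$.

Finally, every action that is greedy for $Q_n$ is eventually greedy for $Q^*$, and $\varepsilon_n\to0$. The last paragraph of Sec.~\ref{sec-cvg}, with $\mu=0$ and the solution $Q^*$, now gives the assertion about the earned reward rate. \qed

\subsection{Proof of Proposition~\ref{prp-nec}}

We first show that $Q^\mu$ has no limit as $\mu\to0$ through strictly positive weights. Suppose that it tends to $\bar Q$. Then $\bar Q$ solves \eqref{eq-aoe} with $\mu=0$. Let $Q'$ be any other solution, and let $C$ be an optimal class for $\mu=0$, with state set $\cS_C$ and policy $\pi_C$.

Take $\mu(s,a)=\varepsilon$ for $s\notin\cS_C$, and let the weights on $\cS_C$ tend to $0$. By Lem.~\ref{lem-bdd}, $Q^\mu$ converges along a subsequence to a solution $\tilde Q$ of \eqref{eq-aoe} with no forcing on $\cS_C$. Its rate is $\rho^*$, because $C$ can still be reached and followed. Let $\tilde V(s)$ be the corresponding bracket in \eqref{eq-aoe}, and put $F(s):=\tilde V(s)-\max_aQ'(s,a)$. Then
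\begin{equation}\label{eq-F}
\textstyle(\tilde Q-Q')(i)=\sum_sp(s\mid i)F(s).
\end{equation}
On $\cS_C$, the policy $\pi_C$ is greedy for $Q'$, so $F(s)\geq(\tilde Q-Q')(s,\pi_C(s))$. By \eqref{eq-F} and irreducibility, $F$ is constant on $\cS_C$. For $s\notin\cS_C$, $F(s)$ is at most an average of $(\tilde Q-Q')(s,\cdot)$ with strictly positive weights. If such a state maximizes $F$, then so do all of its successors. Since the SMDP is communicating, $F$ attains its maximum on $\cS_C$. By \eqref{eq-F}, every pair in $C$ maximizes $\tilde Q-Q'$.

Letting $\varepsilon\to0$, we find that every pair in every optimal class maximizes $\bar Q-Q'$. On the other hand, if $\pi$ is greedy for $Q'$, then $\bar Q-Q'\geq P_\pi(\bar Q-Q')$. So $\bar Q-Q'$ attains its minimum on a recurrent class of $P_\pi$, which is an optimal class. Hence $\bar Q-Q'$ is constant for every solution $Q'$, contrary to the hypothesis.

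By Lem.~\ref{lem-bdd}, there are thus strictly positive weights $\mu_m\to0$ such that $Q^{\mu_m}$ does not converge. Define a behavior in phases. In phase $m$, force actions with weights $\mu_m$ and otherwise act greedily. End the phase once $\|Q_n-Q^{\mu_m}\|\leq1/m$ and every pair has received total stepsize at least $1$ during the phase. The normalization \eqref{eq-norm} is invariant in time. Theorem~\ref{thm-1}, applied conditionally from the start of a phase, therefore shows that every phase ends a.s. The resulting behavior is GLIE, and $Q_n$ a.s.\ does not converge. \qed

\section{Discussion}\label{sec-5}

Partial asynchrony balances the updates by design. For an agent that eventually acts on its own estimates, the trajectory itself supplies enough balance. Differential Sarsa therefore needs no visit counts, no small gain, and no lower bound on update frequencies, and it earns the optimal reward rate under vanishing exploration.

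Several questions remain open. For convergence under every GLIE behavior, Assum.~\ref{cond-mod} is sufficient and uniqueness of the solution up to a constant is necessary. We have not settled the intermediate case, in which the solution is unique but two optimal classes are disjoint. Our stability proof for Differential Q-learning requires a unichain model. The analysis also relies on a single trajectory and a common stepsize sequence, so it does not cover count-based stepsizes, communication delays, or function approximation.

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}

\bibitem{ABB01} Abounadi, J., Bertsekas, D.~P., and Borkar, V.~S. (2001). Learning algorithms for Markov decision processes with average cost. \emph{SIAM J. Control Optim.}, 40(3):681--698.

\bibitem{AnZ26} Antrobius, D. and Zhang, S. (2026). On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874.

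\bibitem{BMP90} Benveniste, A., M\'etivier, M., and Priouret, P. (1990). \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, Berlin.

\bibitem{BeT96} Bertsekas, D.~P. and Tsitsiklis, J.~N. (1996). \emph{Neuro-Dynamic Programming}. Athena Scientific, Belmont.

\bibitem{BWZ26} Blaser, E., Wang, J., and Zhang, S. (2026). Almost sure convergence of differential temporal difference learning for average reward Markov decision processes. arXiv:2602.16629.

\bibitem{Bor98} Borkar, V.~S. (1998). Asynchronous stochastic approximations. \emph{SIAM J. Control Optim.}, 36(3):840--851. Erratum: 38(2):662--663, 2000.

\bibitem{BoM00} Borkar, V.~S. and Meyn, S.~P. (2000). The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \emph{SIAM J. Control Optim.}, 38(2):447--469.

\bibitem{CCSW26} Chen, Z., Chen, Z., Si, N., and Wang, S. (2026). Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301.

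\bibitem{ChN25} Chen, Z. and Nanda, P. (2025). From set convergence to pointwise convergence: Finite-time guarantees for average-reward Q-learning with adaptive stepsizes. arXiv:2504.18743.

\bibitem{HaH80} Hall, P. and Heyde, C.~C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.

\bibitem{HeT13} Hendrickx, J.~M. and Tsitsiklis, J.~N. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans. Automat. Contr.}, 58(1):214--218.

\bibitem{JOA10} Jaksch, T., Ortner, R., and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. \emph{J. Mach. Learn. Res.}, 11:1563--1600.

\bibitem{RuN94} Rummery, G.~A. and Niranjan, M. (1994). On-line Q-learning using connectionist systems. Technical Report CUED/F-INFENG/TR 166, University of Cambridge.

\bibitem{ScF78} Schweitzer, P.~J. and Federgruen, A. (1978). The functional equations of undiscounted Markov renewal programming. \emph{Math. Oper. Res.}, 3(4):308--321.

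\bibitem{SJLS00} Singh, S., Jaakkola, T., Littman, M.~L., and Szepesv\'ari, C. (2000). Convergence results for single-step on-policy reinforcement-learning algorithms. \emph{Mach. Learn.}, 38:287--308.

\bibitem{SuB18} Sutton, R.~S. and Barto, A.~G. (2018). \emph{Reinforcement Learning: An Introduction}. MIT Press, 2nd edition.

\bibitem{Tsi94} Tsitsiklis, J.~N. (1994). Asynchronous stochastic approximation and Q-learning. \emph{Mach. Learn.}, 16:185--202.

\bibitem{TsV99} Tsitsiklis, J.~N. and Van Roy, B. (1999). Average cost temporal-difference learning. \emph{Automatica}, 35(11):1799--1808.

\bibitem{vdD98} van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem{WNS21} Wan, Y., Naik, A., and Sutton, R.~S. (2021). Learning and planning in average-reward Markov decision processes. In \emph{Proc.\ ICML}, pages 10653--10662.

\bibitem{WYS24} Wan, Y., Yu, H., and Sutton, R.~S. (2024). On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262.

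\bibitem{WaD92} Watkins, C.~J.~C.~H. and Dayan, P. (1992). Q-learning. \emph{Mach. Learn.}, 8:279--292.

\bibitem{WJL20} Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., Sharma, H., and Jain, R. (2020). Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In \emph{Proc.\ ICML}.

\bibitem{YuB13} Yu, H. and Bertsekas, D.~P. (2013). On boundedness of Q-learning iterates for stochastic shortest path problems. \emph{Math. Oper. Res.}, 38:209--227.

\bibitem{YuH26} Yu, H. and Heidt, I. (2026). Average-reward reinforcement learning for multichain MDPs: A hierarchical decomposition approach. arXiv:2610.10326.

\bibitem{YWS24} Yu, H., Wan, Y., and Sutton, R.~S. (2024). Asynchronous stochastic approximation with applications to average-reward reinforcement learning. arXiv:2409.03915.

\bibitem{YWS25} Yu, H., Wan, Y., and Sutton, R.~S. (2025). Average-reward reinforcement learning in semi-Markov decision processes via relative value iteration. arXiv:2512.06218.

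\end{thebibliography}

\end{document}
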